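\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Classical-Quantum Arbitrarily Varying Wiretap Channel with Finitely Many Bits of State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite classical-quantum arbitrarily varying wiretap channels whose transmitter is told in advance one of $K$ labels describing the whole state sequence, with $K$ independent of the block length. If the legal channel has finite symmetrizability $L$, then $2L+1$ labels achieve at least the randomness assisted secrecy capacity, without common randomness. If moreover the legal output states have full rank, this number is exact: with $2L$ labels the capacity is zero. We also determine the limit of the secrecy capacity as $K\to\infty$, as a regularized formula. Without a wiretapper, finitely many labels attain the max-min Holevo quantity even under input and state constraints.
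\end{abstract}

\section{Introduction}
In an arbitrarily varying channel, a model due to Blackwell, Breiman, and Thomasian \cite{BBT}, a jammer who knows the code selects the sequence of channel states. Ahlswede proved in \cite{A78} that the deterministic capacity is either zero or equal to the random coding capacity. Csisz\'ar and Narayan proved in \cite{CN} that it is zero exactly for symmetrizable channels, on which the jammer can imitate the transmitter. Blinovsky, Narayan, and Pinsker in \cite{BNP}, and Hughes in \cite{Hug}, considered the largest number $L$ of transmitters that the jammer can imitate at once. They showed that a list decoder needs lists of size exactly $L+1$. The case of a transmitter who knows the whole state sequence was solved by Ahlswede in \cite{A86}, and causal knowledge under constraints was treated by Pereg and Steinberg in \cite{PS}. Wyner's wiretapper \cite{Wyn} is combined with a jammer in \cite{BBS,WNB,GCP}.

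For quantum outputs, the problem with a jammer was solved by Ahlswede and Blinovsky in \cite{AB}. The problem with a wiretapper was solved by Devetak in \cite{Dev} and by N.~Cai, Winter, and Yeung in \cite{CWY}. Blinovsky and M.~Cai joined the two models in \cite{BC} and gave lower bounds with and without channel state information (CSI) at the transmitter. Boche, M.~Cai, Deppe, and N\"otzel settled the case without CSI in \cite{BCDN1,BCDN2}. There the secrecy capacity is zero for a symmetrizable legal channel, and otherwise it equals the randomness assisted secrecy capacity.

According to \cite{BC}, the capacity vanishes in the symmetrizable case even with CSI. If symmetrizability is read in the sense of \cite{AB}, as in the proof given there, this cannot hold: on the channel $y=x+t \bmod 2$ an informed transmitter subtracts the state. So we ask how much CSI it takes to defeat a symmetrizing jammer. We let the transmitter learn only a label $h(t^n)\in\{1,\dots,K\}$ of the state sequence, where $h$ is part of the code and $K$ does not grow with $n$. This is an extreme case of coded state information (cf. \cite{HE}). The receiver is told nothing, and the jammer knows and controls the label.

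Common randomness with a bounded number of values cannot make the error vanish on a symmetrizable channel, because the jammer may guess it. We show that nevertheless $2L+1$ labels always replace unlimited common randomness. Under a regularity condition, which holds whenever the legal output states have full rank, $2L$ labels give capacity zero. To our knowledge both statements are new also for classical channels without a wiretapper.

For example, the adder channel $y=x+t$ with $x,t\in\{0,1\}$ has capacity $0$ with two labels and capacity $1/2$ with three. The idea is to give each message three codewords, labeled by $\mathbb{Z}_3$. If the jammer adds a codeword with label $a$, the transmitter uses label $a+1$. The receiver finds two codewords and can tell which is the reply to the other. In general the jammer can imitate several codewords, each of them only partly, and the receiver has to find them without destroying the quantum state. Most of our proof deals with these two difficulties.

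\section{Definitions}
Let $\X$ and $\Theta$ be finite sets, and write $[K]=\{1,\dots,K\}$. Logarithms have base 2, and $\poly(n)$ stands for a factor bounded by a polynomial in $n$. A classical-quantum arbitrarily varying wiretap channel is a family $\W=\{(\rho_{x,t},\sigma_{x,t}):x\in\X,t\in\Theta\}$ of pairs of states on $\mathbb{C}^d$. The legal receiver obtains $\rho_{x^n,t^n}=\bigotimes_i\rho_{x_i,t_i}$, and the wiretapper obtains $\sigma_{x^n,t^n}$, defined likewise. For distributions $P$ on $\X$ and $Q$ on $\Theta$ put $\rho^Q_x=\sum_tQ(t)\rho_{x,t}$. With $S$ the von Neumann entropy, the Holevo quantity is
\[\chi(P,\rho^Q)=S\Big(\sum_xP(x)\rho^Q_x\Big)-\sum_xP(x)S(\rho^Q_x).\]

A \emph{code with $K$ labels} and $J$ messages consists of a map $h:\Theta^n\to[K]$, distributions $E(\cdot|j,a)$ on $\X^n$ for $j\in[J]$ and $a\in[K]$, and a POVM $\{D_j:j\in[J]\}$. Its \emph{error} at $t^n$ is
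\[1-\frac1J\sum_{j}\sum_{x^n}E(x^n|j,h(t^n))\tr(\rho_{x^n,t^n}D_j).\]
Its \emph{leakage} at $t^n$ is the Holevo quantity of the $J$ equiprobable states $\sum_{x^n}E(x^n|j,h(t^n))\sigma_{x^n,t^n}$. The secrecy capacity $C_K(\W)$ is the supremum of $\liminf\frac1n\log J$ over sequences of such codes whose error and leakage tend to zero uniformly in $t^n$.

A \emph{random code} is a distribution on codes with one label and a common message set. Its error and leakage at $t^n$ are the expected values. The resulting capacity is the randomness assisted secrecy capacity $C_{\rm ran}(\W)$ of \cite{BCDN1,BCDN2}.

Let $\W_Q$ be the memoryless wiretap channel whose states $T_i$ are i.i.d.\ according to $Q$ and are revealed to the wiretapper only. Denote the legal output system by $B$ and the wiretapper's by $Z$. By \cite{Dev,CWY} its secrecy capacity is
\[C_s(\W_Q)=\sup_k\frac1k\sup_{Y\to X^k}\big[I(Y;B^k)-I(Y;Z^kT^k)\big],\]
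where $Y$ takes finitely many values. We put $C^*(\W)=\inf_QC_s(\W_Q)$.

Following \cite{BNP,Hug}, an \emph{$m$-symmetrizer} is a stochastic matrix $U$ from $\X^m$ to $\Theta$ such that
\begin{equation}\sum_tU(t|x_1,\dots,x_m)\rho_{x_0,t}\label{sym}\end{equation}
is a symmetric function of $x_0,\dots,x_m$. Fixing $x_m$ gives an $(m-1)$-symmetrizer. The \emph{symmetrizability} $L\in\{0,1,\dots,\infty\}$ is the supremum of all $m$ for which a symmetrizer exists.

Insert independent $X_0,\dots,X_m\sim P$ in (\ref{sym}), and let $Q$ be the resulting distribution of $t$. Then
\begin{equation}(m+1)\chi(P,\rho^Q)=\sum_iI(X_i;B)\le I(X_0\cdots X_m;B)\le\log d.\label{dim}\end{equation}
Conversely, if $\rho^Q_x$ does not depend on $x$, then $U=Q$ is a symmetrizer of every order. Hence $L<\infty$ if and only if $\min_Q\chi(P,\rho^Q)>0$ for uniform $P$.

We call the legal channel \emph{regular} if $L<\infty$ and some $L$-symmetrizer $U$ has the following property: for all $x_0,\dots,x_L$, the states $\rho_{x_0,t}$ with $U(t|x_1,\dots,x_L)>0$ have the same support. For finite $L$ this holds if all $\rho_{x,t}$ have full rank. It also holds if some $L$-symmetrizer is deterministic.

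For channels without a wiretapper we also admit constraints. Let $g$ on $\X$ and $l$ on $\Theta$ be cost functions with minimum $0$, and let $\Gamma,\Lambda>0$. Codewords must have average cost at most $\Gamma$. The error must be small only for \emph{admissible} $t^n$, those of average cost at most $\Lambda$. Denote the capacity with $K$ labels by $C_K(\Gamma,\Lambda)$. Writing $g(P)$ and $l(Q)$ for expected costs, put
\[\chi_\Lambda(P)=\min_{Q:\,l(Q)\le\Lambda}\chi(P,\rho^Q),\qquad C_r=\max_{P:\,g(P)\le\Gamma}\chi_\Lambda(P).\]
Let $\Lambda_m(P)$ be the least expected cost of an $m$-symmetrizer whose inputs are i.i.d.\ according to $P$, and $\infty$ if there is none (cf. \cite{CN,SG}). The unconstrained case is $g=l=0$.

We use the following known facts.

\medskip\noindent\textbf{(F1) Types} (cf. \cite{CK}). Let $\hat I(x;z)$ be the mutual information of the joint type of two words. Let $X$ be uniform on the set $\mathcal{T}_P$ of words of length $n$ and type $P$. For every word $z$ over a fixed alphabet, $\Pr\{\hat I(X;z)\ge s\}\le\poly(n)2^{-ns}$. Also $Q^n(\mathcal{T}_{Q'})\ge2^{-nD(Q'\|Q)}/\poly(n)$ for every type $Q'$.

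\medskip\noindent\textbf{(F2) Chernoff bound.} If $\xi_u\in[0,\alpha]$ are independent and $\sum_u\E\xi_u\le s$, then $\Pr\{\sum_u\xi_u>2s\}\le e^{-s/(4\alpha)}$.

\medskip\noindent\textbf{(F3) Spectrum estimation} (cf. \cite{KW,CM}). We have $(\mathbb{C}^d)^{\otimes r}=\bigoplus_\lambda\mathcal{U}_\lambda\otimes\mathcal{V}_\lambda$, where $\lambda$ runs over the $\poly(r)$ partitions of $r$ into at most $d$ parts. Permutations act trivially on $\mathcal{U}_\lambda$, and the $\mathcal{V}_\lambda$ are inequivalent irreducible representations. Let $\Pi_\lambda$ project onto the summand $\lambda$, and let $\bar\lambda=\lambda/r$. Then $\dim\mathcal{U}_\lambda\le\poly(r)$ and
\[2^{rH(\bar\lambda)}/\poly(r)\le\dim\mathcal{V}_\lambda\le2^{rH(\bar\lambda)}.\]
For every state $\tau$ with decreasingly ordered spectrum $q$, we have $\tr(\tau^{\otimes r}\Pi_\lambda)\le\poly(r)2^{-rD(\bar\lambda\|q)}$.

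\medskip\noindent\textbf{(F4) Quantum union bound} (cf. \cite{Gao}). If projective measurements $\{\Pi_i,\id-\Pi_i\}$ are applied in succession to a state $\tau$, then all of them give the first outcome with probability at least $1-4\sum_i\tr\tau(\id-\Pi_i)$.

\medskip\noindent\textbf{(F5) Wiretap exponents} (cf. \cite{H07} and \cite[Sections III, IV]{H15}). Let $y\mapsto(\alpha_y,\beta_y)$ be a memoryless wiretap channel, let $p$ be an input distribution with average outputs $\alpha,\beta$, and fix $0<s<1$. For all $n,J,J'$ there is a code with $J$ messages whose error and leakage are at most, respectively,
\[\poly(n)(JJ')^s\Big(\sum_yp(y)\tr\alpha_y^{1-s}\alpha^s\Big)^n,\qquad
\poly(n)J'^{-s}\Big(\sum_yp(y)\tr\beta_y^{1+s}\beta^{-s}\Big)^n.\]
As $s\to0$, the logarithms of the two sums, divided by $s$, tend to $-\chi(p,\{\alpha_y\})$ and $\chi(p,\{\beta_y\})$.

\medskip\noindent\textbf{(F6) Marton's inequality} (cf. \cite{Mar}). For $A\subset\Theta^n$ with $Q^n(A)>0$, the distributions $Q^n(\cdot|A)$ and $Q^n$ have a coupling with expected Hamming distance at most $\sqrt{(n/2)\ln(1/Q^n(A))}$.

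\medskip\noindent\textbf{(F7) Reverse hypercontractivity} (cf. \cite[Corollary 1.11]{MOS}, with exponents $\pm\kappa/2$). On a finite product probability space let $\mathsf{T}=\bigotimes_i((1-\kappa)\id+\kappa\E_i)$, where $0<\kappa<1$ and $\E_i$ averages over coordinate $i$. Every $G\ge0$ with $\E G>0$ satisfies
\[\E\big[(\mathsf{T}G)^{-\kappa/2}\big]\cdot\E\big[G^{\kappa/2}\big]\le1.\]

\section{Main Result}

\begin{theorem}\label{main}
Let $\W$ be a classical-quantum arbitrarily varying wiretap channel whose legal channel has symmetrizability $L$. If $L<\infty$, then
\begin{equation}C_K(\W)\ge C_{\rm ran}(\W)\quad\text{for }K\ge2L+1.\label{t1}\end{equation}
For every $\W$,
\begin{equation}\sup_KC_K(\W)=\lim_{K\to\infty}C_K(\W)=C^*(\W),\label{t2}\end{equation}
\begin{equation}C_K(\W)=0\quad\text{for }K\le L.\label{t3}\end{equation}
If the legal channel is regular, then
\begin{equation}C_K(\W)=0\quad\text{for }K\le2L.\label{t4}\end{equation}
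Statements (\ref{t3}) and (\ref{t4}) hold even without the secrecy requirement.
\end{theorem}

\begin{theorem}\label{cost}
Without a wiretapper, $C_K(\Gamma,\Lambda)\le C_r$ for every $K$. If $m\ge1$, $g(P)\le\Gamma$, and $\Lambda_m(P)>\Lambda$, then deterministic encoders achieve
\begin{equation}C_{2m-1}(\Gamma,\Lambda)\ge\chi_\Lambda(P).\label{t5}\end{equation}
If $C_r>0$, then $C_K(\Gamma,\Lambda)=C_r$ for all $K\ge2\lfloor(\log d)/C_r\rfloor-1$.
\end{theorem}

Thus a regular channel with $C_{\rm ran}(\W)>0$ has positive secrecy capacity if and only if $K\ge2L+1$. For a regular channel without wiretapper and without constraints, (\ref{t4}) and (\ref{t5}) with $m=L+1$ give the capacity for every $K$:
\[C_K=\begin{cases}0,&K\le2L,\\ \max_P\min_Q\chi(P,\rho^Q),&K\ge2L+1.\end{cases}\]
For a fixed $K\ge 2L+1$ we do not determine where $C_K(\W)$ lies between $C_{\rm ran}(\W)$ and $C^*(\W)$. Under constraints we do not claim that our number of labels is minimal.

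\begin{proof}[Proof of Theorems \ref{main} and \ref{cost}]
We begin with (\ref{t5}), on which the other lower bounds rest. Words of length $n$ are written without superscript.

Let $K=2m-1$ and $0<R<\chi_\Lambda(P)$. By continuity we may assume that $P$ has positive rational entries. The hypotheses survive a small increase of $\Lambda$, so after padding with letters of cost zero it suffices to treat those $n$ for which $P$ is a type. Define
\[\eta=\tfrac16(\chi_\Lambda(P)-R),\qquad J=\lceil2^{nR}\rceil,\qquad V=[J]\times[K].\]
There will be one codeword $x_v\in\mathcal{T}_P$ for each $v=(j,a)\in V$, and we call $a$ the label of $v$. All $o(1)$ terms are uniform in the words involved.

\medskip\noindent\emph{Step 1: the rule for choosing a label.}
The next lemma is a version, for real weights and with a safety margin, of the bracketing rule that matches subsets to larger subsets (cf. \cite{GK}). Put $\beta=(m-1)/K$ and $\gamma=1/(5K)$. For $z\in\mathbb{R}^K$ let
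\[F_z(a)=z_1+\dots+z_a-\beta a,\qquad a=0,1,\dots,K.\]
Let $e_a$ be the $a$-th unit vector. We say that $a\in[K]$ \emph{fits} $z$ if $F_{z-e_a}(a)\le\min F_{z-e_a}+\gamma$.

\begin{lemma}\label{rule}
(i) If $\sum_az_a\le m-1$, then $F_z$ attains its minimum at some $a\in[K]$.

(ii) If $a$ fits $z$, then $z_a<2-2\gamma$. If two labels $a<a'$ fit $z$, then $z_a+z_{a'}<2-2\gamma$.
\end{lemma}
\begin{proof}
Part (i) follows from $F_z(K)\le0=F_z(0)$. For (ii) note that $1+2\beta+2\gamma=2-1/K+2\gamma<2-2\gamma$. If $a$ fits, comparison with the point $a-1$ gives $z_a\le1+\beta+\gamma$. If $a<a'$ both fit, compare $a$ with $a'-1$, and $a'$ with $a-1$. This gives
\[F_z(a)\le F_z(a'-1)+\gamma,\qquad F_z(a')-1\le F_z(a-1)+\gamma.\]
Adding the two inequalities, we get $z_a+z_{a'}\le1+2\beta+2\gamma$.
\end{proof}

\noindent\emph{Step 2: detecting a codeword.}
For $x\in\mathcal{T}_P$, $y\in\X^n$, and $t\in\Theta^n$, let $\chi^{y,t}(x)$ be the mutual information of the bipartite state $\frac1n\sum_i\pr{x_i}\otimes\rho_{y_i,t_i}$. It measures how visible $x$ is in the output $\rho_{y,t}$. We test it by representation theory, in the spirit of Hayashi's universal decoder \cite{H09}.

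\begin{lemma}\label{test}
There are projectors $\Pi_x^\theta$, for $x\in\mathcal{T}_P$ and $\theta>0$, with the following properties.

(i) For $X$ uniform on $\mathcal{T}_P$, $\E\,\Pi_X^\theta\le\poly(n)2^{-n\theta}\id$.

(ii) For each $\epsilon>0$ there is $c>0$ such that, for large $n$ and all $x,y,t,\theta$, the number $\tr(\rho_{y,t}\Pi^\theta_x)$ is at least $1-2^{-cn}$ if $\chi^{y,t}(x)\ge\theta+\epsilon$, and at most $2^{-cn}$ if $\chi^{y,t}(x)\le\theta-\epsilon$.
\end{lemma}
\begin{proof}
Measure the partition $\lambda$ of (F3) on all $n$ systems. For each letter $s\in\X$, measure the partition $\lambda_s$ on the $nP(s)$ systems with $x_i=s$. These measurements commute, since $\Pi_\lambda$ commutes with all permutations and the other projectors are linear combinations of permutations of disjoint sets. Let $\Pi^\theta_x$ project onto the outcomes with
\[H(\bar\lambda)-\sum_sP(s)H(\bar\lambda_s)\ge\theta.\]

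By (F3), $\tr(\Pi_x^\theta\Pi_\lambda)\le\poly(n)2^{n(H(\bar\lambda)-\theta)}$. The operator $\E\,\Pi^\theta_X$ is the average of $\Pi_x^\theta$ over permutations. By Schur's lemma it equals $\bigoplus_\lambda A_\lambda\otimes\id_{\mathcal{V}_\lambda}$, with $A_\lambda\ge0$ and $\tr A_\lambda=\tr(\Pi_x^\theta\Pi_\lambda)/\dim\mathcal{V}_\lambda$. This proves (i).

For (ii), consider one of the measured groups, of size $r$, and let $\tau$ be the mean of the $\rho_{y_i,t_i}$ over the group. The outcome distribution does not change if the state of the group is averaged over permutations. By (F1), applied to the type of the pairs $(y_i,t_i)$, this average is at most $\poly(r)\tau^{\otimes r}$. So by (F3) the normalized partition is within any fixed distance of the spectrum of $\tau$, except with exponentially small probability. Uniform continuity of the entropy gives (ii).
\end{proof}

\noindent\emph{Step 3: the codewords.}
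Fix an integer $b>4\eta^{-1}\log|\Theta|$, and then a large integer $N$. Put $\epsilon=\eta/(3N)$ and $\mathcal{G}=\{R+2\eta+3i\epsilon:i\in[N]\}$. Define the set of \emph{suspects} of $t$ by
\[\mathcal{S}(t)=\{u\in V:\hat I(x_u;t)\ge R+\eta/2\}.\]
Call $v$ \emph{good for $t$} if
\begin{gather}
\hat I\big(x_v;\,t,(x_u)_{u\in\mathcal{S}(t)}\big)\le n^{-1/2},\label{g1}\\
\hat I(x_u;\,x_v,t)<R+\eta\quad\text{for all }u\notin\mathcal{S}(t)\cup\{v\}.\label{g2}
\end{gather}
For large $n$, a good $v$ is not a suspect. Parts (i) and (ii) below are a variant of the codebook lemmas of \cite{CN,Hug}.

\begin{lemma}\label{book}
For large $n$ the codewords can be chosen so that, for every $t$:

(i) $|\mathcal{S}(t)|\le b$;

(ii) all but a fraction $O(n^{-2})$ of the $v\in V$ are good for $t$;

(iii) for all $y\in\X^n$ and $\theta\in\mathcal{G}$,
\[\sum_{u:\ \chi^{y,t}(x_u)\le\theta-\epsilon}\tr(\rho_{y,t}\Pi^\theta_{x_u})\le2n^{-3}.\]
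\end{lemma}
\begin{proof}
Draw the codewords independently and uniformly from $\mathcal{T}_P$. By (F1), $|\mathcal{S}(t)|\ge b$ has probability at most $(\poly(n)2^{-n\eta/2})^b\le2^{-nb\eta/4}$. A union bound over $t$ gives (i).

Below, (F2) is always used with $s\ge n^{-3}$ and exponentially small $\alpha$. Its failure probability is then doubly exponentially small, so we may take union bounds over exponentially many cases.

For (iii), fix $y,t,\theta$. The contributions of the different $u$ are independent. By Lemma \ref{test} they are at most $2^{-cn}$, and their means add up to at most $\poly(n)2^{-2n\eta}$. So (F2) applies.

For (\ref{g1}), fix $z\in(\Theta\times\X^b)^n$. By (F1) and (F2), the fraction of $v$ with $\hat I(x_v;z)>n^{-1/2}$ is at most $2n^{-3}$. This holds for all $z$ at once, and so by (i) it covers $z=(t,(x_u)_{u\in\mathcal{S}(t)})$.

For (\ref{g2}), fix $t$ and let $X$ be uniform on $\mathcal{T}_P$. Put $p(x)=\Pr\{\hat I(x;X,t)\ge R+\eta\}$ if $\hat I(x;t)<R+\eta/2$, and $p(x)=0$ otherwise. Since $\hat I(x;X,t)\le\hat I(x;t)+\hat I(X;x,t)$, fact (F1) gives $p(x)\le\poly(n)2^{-n\eta/2}$. It also gives $\E\,p(x_u)\le\poly(n)2^{-n(R+\eta)}$. Hence $\sum_up(x_u)\le2n^{-3}$ by (F2).

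Number the elements of $V$ in binary. The digits yield $O(n)$ partitions $V=V_0\cup V_1$ such that each pair $u\ne v$ has $u\in V_0$ and $v\in V_1$ in one of them. Fix a partition and condition on the words of $V_0$, assuming $\sum_{u\in V_0}p(x_u)\le2n^{-3}$. The $v\in V_1$ now violate (\ref{g2}) with some $u\in V_0$ independently, each with probability at most $2n^{-3}$. By (F2), at most $4n^{-3}|V|$ of them do so. Summing over the partitions proves (ii).
\end{proof}

\noindent\emph{Step 4: weights.}
We now give each codeword a weight in $[0,1]$, which says how well it explains the output. Let $\mathcal{E}_0$ be the compact set of all states
\[\sum_{s_0,\dots,s_m\in\X}\ \sum_{\vartheta\in\Theta}P(s_0)\,\nu(s_1,\dots,s_m,\vartheta)\,\pr{s_0\cdots s_m}\otimes\rho_{s_0,\vartheta},\]
where $\nu$ is a distribution with expected state cost at most $\Lambda$. Define $\mathcal{E}_i$ in the same way, with register $i$ in the role of register $0$.

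The sets $\mathcal{E}_0,\dots,\mathcal{E}_m$ have no common element. Indeed, in a common element each classical register has law $P$ and is independent of the others, so their joint law is $P^{m+1}$. As $P>0$, for each $i$ the conditional quantum state has the form
\[\Phi(s_0,\dots,s_m)=\sum_\vartheta U_i\big(\vartheta|(s_k)_{k\ne i}\big)\rho_{s_i,\vartheta},\]
where $U_i$ has expected cost at most $\Lambda$ under $P^m$. Average $\Phi$ over all orderings of its arguments, using in each term the index $i$ at which $s_0$ stands. The result is symmetric and has the form (\ref{sym}), with a matrix $U$ of expected cost at most $\Lambda$. This contradicts $\Lambda_m(P)>\Lambda$. By compactness there is $\delta>0$ such that every state is at trace norm distance at least $\delta$ from one of the $\mathcal{E}_i$.

Suppose that $x_v$ is sent and the state sequence is $t$. For distinct $u_0,\dots,u_r\in V$ put
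\[\Omega(u_0,\dots,u_r)=\frac1n\sum_{i=1}^n\pr{x_{u_0,i}\cdots x_{u_r,i}}\otimes\rho_{x_{v,i},t_i}.\]
Write $\chi_u=\chi^{x_v,t}(x_u)$ and $\langle s\rangle=\min\{1,\max\{0,s\}\}$. Define
\[\psi_u=\Big\langle\frac{\chi_u-R-3\eta}{\eta}\Big\rangle,\qquad\phi_u=\Big\langle\frac{\chi_u-R-4\eta}{\eta}\Big\rangle,\]
\begin{equation}w_u=\phi_u\Big\langle1-\frac1\delta\max_{u_1,\dots,u_m}\psi_{u_1}\cdots\psi_{u_m}\operatorname{dist}\big(\Omega(u,u_1,\dots,u_m),\mathcal{E}_0\big)\Big\rangle.\label{w}\end{equation}
The maximum runs over distinct elements of $V\setminus\{u\}$, and an empty maximum is $0$. The weights have three properties.

(W1) \emph{At most $m$ weights are nonzero.} If $w_u>0$, then $\phi_u>0$ and hence $\psi_u=1$. So if $u_0,\dots,u_m$ all had positive weight, $\Omega(u_0,\dots,u_m)$ would be at distance less than $\delta$ from every $\mathcal{E}_i$.

(W2) \emph{If a list $\mathcal{L}\subset V$ contains all $u$ with $\psi_u>0$, then the weights vanish outside $\mathcal{L}$. On $\mathcal{L}$ they are a continuous function of $\Omega(\mathcal{L})$, and this function depends only on $|\mathcal{L}|$.} Indeed, $V$ may be replaced by $\mathcal{L}$ in (\ref{w}), and only marginals of $\Omega(\mathcal{L})$ occur. The function is defined on all classical-quantum states of the given size, so it is uniformly continuous.

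(W3) \emph{Let $t$ be admissible and $v$ good for $t$. Then $\chi_u<R+\eta$ outside $\mathcal{S}(t)\cup\{v\}$, and $w_v=1-o(1)$. The weights of the suspects change by only $o(1)$ if $v$ is replaced by another good index.} The first claim follows from (\ref{g2}) and data processing. By (\ref{g1}) and Pinsker's inequality, the joint type of $x_v$ and $(t,(x_u)_{u\in\mathcal{S}(t)})$ is within $o(1)$ of the product of its two marginals. Hence $\chi_v\ge\chi_\Lambda(P)-o(1)$, so $\phi_v=1$. Also $\operatorname{dist}(\Omega(v,u_1,\dots,u_m),\mathcal{E}_0)=o(1)$ for suspects $u_1,\dots,u_m$, and all other tuples contribute $0$. Thus $w_v=1-o(1)$. Finally, $\Omega(v,\mathcal{S}(t))$ is within $o(1)$ of a state that does not depend on $v$, and (W2) gives the last claim.

\medskip\noindent\emph{Step 5: the code.}
For each admissible $t$ fix one good index $v_0$, and compute the weights as if $x_{v_0}$ were sent. Let $z_a(t)$ be the total weight of the suspects with label $a$. Since $w_{v_0}>0$, property (W1) gives $\sum_az_a(t)\le m-1$. By Lemma \ref{rule}(i) we may choose $h(t)\in[K]$ to be a minimizer of $F_{z(t)}$. For other $t$, choose $h(t)$ arbitrarily. Message $j$ is sent as $x_{(j,h(t))}$.

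Fix an informationally complete POVM $\{M_k\}$ on $\mathbb{C}^d$ and Hermitian matrices $A_k$ with $\sum_k\tr(\tau M_k)A_k=\tau$ for all $\tau$. The receiver performs the following operations, which together form a POVM.
\begin{enumerate}
\item Choose $\theta\in\mathcal{G}$ uniformly at random. Measure the $\Pi^\theta_{x_u}$, $u\in V$, one after another, and collect the $u$ that pass in a list $\mathcal{L}$.
\item Measure $\{M_k\}$ on each system, with outcomes $k_1,\dots,k_n$. Estimate $\Omega(\mathcal{L})$ by a classical-quantum state nearest to
\[\frac1n\sum_i\pr{(x_{u,i})_{u\in\mathcal{L}}}\otimes A_{k_i}.\]
From it compute weights $\hat w_u$, $u\in\mathcal{L}$, as in (W2). Let $\hat z_a$ be their total over the label $a$.
\item Accept $u=(j,a)\in\mathcal{L}$ if $\hat w_u\ge1-\gamma$ and $a$ fits $\hat z$. Output the message of the accepted index, or $1$ if there is none.
\end{enumerate}
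By Lemma \ref{rule}(ii), at most one index is accepted.

Fix an admissible $t$. By Lemma \ref{book}(ii), $v=(j,h(t))$ is good for all but a fraction $o(1)$ of the messages. Fix such a $v$. By (W3), at most $b+1$ of the $\chi_u$ reach $R+\eta$. So with probability at least $1-(b+1)/N$, the threshold $\theta$ is at distance at least $\epsilon$ from every $\chi_u$.

For such a $\theta$, let $\mathcal{L}_0=\{u:\chi_u>\theta\}$. This list has at most $b+1$ elements and contains all $u$ with $\psi_u>0$. On the undisturbed state $\rho_{x_v,t}$, the probabilities that the single tests disagree with $\mathcal{L}_0$ add up to at most $2n^{-3}+(b+1)2^{-cn}$, by Lemmas \ref{test}(ii) and \ref{book}(iii). On the same product state the outcomes $k_i$ are independent. By Chebyshev's inequality, the estimate formed with $\mathcal{L}_0$ is then within $n^{-1/4}$ of $\Omega(\mathcal{L}_0)$ with probability $1-o(1)$. After a Naimark dilation of $\{M_k\}$, this event is one more projector.

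By (F4), with probability $1-o(1)$ the actual procedure finds $\mathcal{L}=\mathcal{L}_0$ and such an accurate estimate. In that case (W2) and (W3) give
\[\hat w_v=1-o(1),\qquad\hat z=z(t)+e_{h(t)}+o(1).\]
So $h(t)$ fits $\hat z$, and $v$ is accepted. The error is therefore at most $(b+1)/N+o(1)$. Since $b$ does not depend on $N$, this proves (\ref{t5}).

If $P$ attains $C_r>0$ and $m=\lfloor(\log d)/C_r\rfloor$, then (\ref{dim}) forces $\Lambda_m(P)>\Lambda$. This gives the lower bound in the last statement of Theorem \ref{cost}.

\bigskip
We turn to (\ref{t1}) and to the lower bound in (\ref{t2}). Here we use Ahlswede's techniques of elimination \cite{A78} and robustification \cite{A86}.

\begin{lemma}\label{prefix}
Let $L<\infty$ and fix an integer $r$. Suppose that for each $n$ the set $\Theta^n$ is split into $r$ classes. Suppose that each class has a random code with $\lceil2^{nR}\rceil$ messages whose error and leakage tend to zero uniformly on the class. Then $C_{r(2L+1)}(\W)\ge R$. The same holds for any common number of messages with $\liminf\frac1n\log J\ge R$.
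\end{lemma}
\begin{proof}
For each class draw $n^4$ independent codes from its random code. The error lies in $[0,1]$ and the leakage in $[0,n\log d]$. By Hoeffding's inequality and a union bound over $\Theta^n$, for some outcome both averages over the $n^4$ codes tend to zero uniformly on the class.

Apply the construction above with $g=l=0$, uniform $P$, and $m=L+1$. Its rate can be taken positive, because $L<\infty$. We obtain a code of length $O(\log n)$ with $2L+1$ labels and vanishing error, whose number of messages is at least $rn^4$ and at most $O(n^4)$. We use it as a prefix.

The transmitter is told the label of the prefix states and the class of the remaining $n$ states. It privately picks one of the $n^4$ codes of that class uniformly at random, announces the class and the choice in the prefix, and then uses the chosen code. For a given state sequence the prefix message is uniform on a constant fraction of its message set, so its error still vanishes. The prefix does not depend on the secret message. Hence, even if the wiretapper is given the choice, the leakage is at most the average leakage of the $n^4$ codes.
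\end{proof}

The case $r=1$ is (\ref{t1}).

Now let $0<R<C^*(\W)$. Then no $\rho^Q_x$ is constant in $x$, so $L<\infty$. Fix $Q$, and choose $k$ and $Y\to X^k$ with $I(Y;B^k)-I(Y;Z^kT^k)>kR$. Apply (F5) to blocks of length $k$, with $J'$ of rate slightly above $I(Y;Z^kT^k)$ per block and with small $s$. Both bounds then decay exponentially.

The first sum in (F5) is continuous in $Q$. The second is a polynomial in $Q$, since the wiretapper holds $T^k$. So there is $c>0$ such that, for all $\tilde Q$ near $Q$ and large $n$, the channel $\W_{\tilde Q}$ has codes with $\lceil2^{nR}\rceil$ messages and with error and leakage at most $2^{-cn}$. Choose such a $\tilde Q$ with full support and $D(Q\|\tilde Q)<c/2$. Then
\[O_Q=\{Q':D(Q'\|\tilde Q)<c/2\}\]
is an open neighborhood of $Q$.

The error and the leakage on $\W_{\tilde Q}$ are the $\tilde Q^n$-averages of those at $t$. Permute the positions of the code uniformly at random. The error and leakage of this random code at $t$ are the averages over the type class of $t$. By (F1) they are at most $\poly(n)2^{-cn/2}$ whenever the type lies in $O_Q$.

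Finitely many of the sets $O_Q$ cover all distributions on $\Theta$. So Lemma \ref{prefix} gives $C_K(\W)\ge R$ for some $K$, and hence for all larger $K$.

\bigskip
Next we prove the upper bounds in (\ref{t2}) and in Theorem \ref{cost}. A related coupling is used in the converse of \cite{GCP}.

Take a sequence of codes with $K$ labels and with vanishing error and leakage. Let $W$ be the uniform message, let $T^n\sim Q^n$, and let $X^n$ be the input. Conditionally on $h(T^n)$, and independently of $(W,X^n)$, couple $T^n$ to $\tilde T^n\sim Q^n$ by (F6). Then $\tilde T^n$ is independent of $(W,X^n)$. By Jensen's inequality, the set $\Delta=\{i:T_i\ne\tilde T_i\}$ satisfies $\E|\Delta|\le\sqrt{(n/2)\ln K}$, and therefore $H(\Delta)=o(n)$.

Let $\tilde B^n$ and $\tilde Z^n$ be the outputs for $(X^n,\tilde T^n)$. Conditioning on $\Delta$ changes a mutual information by at most $H(\Delta)$. Discarding the positions in $\Delta$ changes it by at most $2\E|\Delta|\log(d|\Theta|)$. After these two operations the two models coincide. By Fano's inequality and $I(W;Z^nT^n)\to0$,
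\begin{align*}
(1-o(1))\log J&\le I(W;B^n)-I(W;Z^nT^n)+O(1)\\
&\le I(W;\tilde B^n)-I(W;\tilde Z^n\tilde T^n)+o(n)\le nC_s(\W_Q)+o(n).
\end{align*}
This completes the proof of (\ref{t2}).

Under constraints take $l(Q)<\Lambda$, so that $T^n$ is admissible with probability $1-o(1)$. The same argument gives $C_K(\Gamma,\Lambda)\le\max_{g(P)\le\Gamma}\chi(P,\rho^Q)$. The Holevo quantity is continuous, concave in $P$, and convex in $Q$. So the minimax theorem yields $C_K(\Gamma,\Lambda)\le C_r$, and Theorem \ref{cost} is proved.

\bigskip
It remains to prove (\ref{t3}) and (\ref{t4}). Let $U$ be an $m$-symmetrizer, and take a code with $K$ labels whose error is at most $\epsilon$ for all $t$. We show that for large $J$ the number $\epsilon$ is bounded below, independently of $n$.

A \emph{profile} $\mu$ consists of a uniform message $j$ and, for each label $a$, a word drawn from $E(\cdot|j,a)$. Let $\mu_0,\dots,\mu_m$ be independent profiles, with messages $j_0,\dots,j_m$. For $\mathbf{a}=(a_0,\dots,a_m)\in[K]^{m+1}$, let $y_i$ be the word with label $a_i$ in $\mu_i$. Let $U_{i,\mathbf{a}}$ be the product distribution on $\Theta^n$ obtained by applying $U$ letter by letter to $(y_k)_{k\ne i}$. Put
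\[\omega_{i,\mathbf{a}}=\sum_{t:\,h(t)=a_i}U_{i,\mathbf{a}}(t)\rho_{y_i,t},\qquad\bar\rho_{\mathbf{a}}=\sum_tU_{i,\mathbf{a}}(t)\rho_{y_i,t}.\]
Then $\omega_{i,\mathbf{a}}\le\bar\rho_{\mathbf{a}}$, and $\bar\rho_{\mathbf{a}}$ does not depend on $i$, by (\ref{sym}).

The distribution $U_{i,\mathbf{a}}$ depends neither on $\mu_i$ nor on $a_i$. So $\sum_{a_i}\omega_{i,\mathbf{a}}$ is the output when the transmitter uses $\mu_i$ against a state sequence independent of $\mu_i$. Summing the error bound over $i$ and $(a_k)_{k\ne i}$ gives
\begin{equation}\E\sum_{i,\mathbf{a}}\tr\omega_{i,\mathbf{a}}(\id-D_{j_i})\le(m+1)K^m\epsilon.\label{err}\end{equation}

For (\ref{t3}) take $m=K$. We have $\sum_{i,\mathbf{a}}\tr\omega_{i,\mathbf{a}}=(K+1)K^K$. If the messages are distinct, then
\[\sum_{i,\mathbf{a}}\tr\omega_{i,\mathbf{a}}D_{j_i}\le\sum_{\mathbf{a}}\tr\bar\rho_{\mathbf{a}}\sum_iD_{j_i}\le K^{K+1}.\]
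So $\epsilon\ge(1-o(1))/(K+1)$ as $J\to\infty$, and (\ref{t3}) holds.

For (\ref{t4}) take $m=L$, with $U$ as in the definition of regularity. Write $\mathbf{a}_{-i}$ for $\mathbf{a}$ with entry $i$ deleted.

\begin{lemma}\label{clash}
Let $K\le2L$ and $f:[K]^L\to[K]$. Then there are $\mathbf{a}\in[K]^{L+1}$ and $i\ne i'$ with $f(\mathbf{a}_{-i})=a_i$ and $f(\mathbf{a}_{-i'})=a_{i'}$.
\end{lemma}
\begin{proof}
If $f(\mathbf{w})$ occurs in $\mathbf{w}$ for some $\mathbf{w}$, form $\mathbf{a}$ by doubling that letter. Otherwise no $\mathbf{w}$ contains all letters, so $K>L$. Let $A>0$ be the number of words $\mathbf{w}$ of length $L$ with distinct letters. Inserting $f(\mathbf{w})$ into such a word, at any of the $L+1$ places, gives a word of length $L+1$ with distinct letters. There are only $(K-L)A<(L+1)A$ of these. So two insertions give the same word $\mathbf{a}$, necessarily at different places.
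\end{proof}

To an ordered $L$-tuple of profiles we attach a function $f:[K]^L\to[K]$ as follows. Given $L$ labels, apply $U$ to the corresponding $L$ words to obtain a random $t$. Let $f$ return the most probable value of $h(t)$, taking the least one in case of a tie. This value has probability at least $1/K$.

Call $(\mu_0,\dots,\mu_L)$ \emph{homogeneous} if its $L+1$ subtuples of length $L$ all have the same function $f$. There are only $K^{K^L}$ functions. By Ramsey's theorem there is $N_0=N_0(K,L)$ such that any sequence of $N_0$ profiles has a homogeneous subsequence of length $L+1$. (See \cite{ZJB} for another use of homogeneous tuples of codewords by a jammer.) By the union bound, $L+1$ independent profiles are homogeneous with probability at least $p=\binom{N_0}{L+1}^{-1}$. For large $J$, with probability at least $p/2$ they are homogeneous and have distinct messages.

Fix such profiles, and take $\mathbf{a},i,i'$ from Lemma \ref{clash}. Since $D_{j_i}+D_{j_{i'}}\le\id$, after exchanging $i$ and $i'$ if necessary we have
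\[\tr\bar\rho_{\mathbf{a}}(\id-D_{j_i})\ge\tfrac12,\qquad U_{i,\mathbf{a}}\{t:h(t)=a_i\}\ge\tfrac1K.\]
We must show that the errors cannot avoid the event $h(t)=a_i$. We do this by reverse hypercontractivity, which was brought to coding converses in \cite{LHV}.

Write $U_{i,\mathbf{a}}=U_1\times\dots\times U_n$, each factor restricted to its support. Let $\tau_{r,\vartheta}=\rho_{y_{i,r},\vartheta}$ and $\bar\tau_r=\sum_\vartheta U_r(\vartheta)\tau_{r,\vartheta}$. By regularity there is $\kappa\in(0,1)$, depending only on the channel and $U$, such that $\tau_{r,\vartheta}\ge\kappa\bar\tau_r$. So
\[\tau_{r,\vartheta}=(1-\kappa)\tau'_{r,\vartheta}+\kappa\bar\tau_r,\]
where the $\tau'_{r,\vartheta}$ are states whose $U_r$-mean is again $\bar\tau_r$. Define
\[G(t)=\tr\Big(\bigotimes_r\tau'_{r,t_r}\Big)(\id-D_{j_i}).\]
Then $0\le G\le1$, $\E G\ge1/2$, and $\mathsf{T}G(t)=\tr\rho_{y_i,t}(\id-D_{j_i})$.

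By (F7), $\E[(\mathsf{T}G)^{-\kappa/2}]\le2$. With $c=(4K)^{-2/\kappa}$, Markov's inequality gives $\Pr\{\mathsf{T}G\le c\}\le1/(2K)$. Thus with probability at least $1/(2K)$ we have both $h(t)=a_i$ and $\mathsf{T}G(t)>c$. Consequently
\[\tr\omega_{i,\mathbf{a}}(\id-D_{j_i})\ge\frac{c}{2K}.\]
Inserting this in (\ref{err}), we obtain
\[\epsilon\ge\frac{p\,c}{4(L+1)K^{L+1}}.\]
The right side is positive and does not depend on $n$. This proves (\ref{t4}).
\end{proof}

We close with two examples. The first shows that every threshold $2L+1$ occurs. Let $\X=\{0,1\}$, $\Theta=\{0,\dots,L\}$, and $\rho_{x,t}=\tau_{x+t}$, where $\tau_0,\dots,\tau_{L+1}$ are linearly independent states. The rule $t=x_1+\dots+x_L$ is a deterministic $L$-symmetrizer. Under an $(L+1)$-symmetrizer, the mean of the index $x_0+t$ would be symmetric in $L+2$ binary variables and would grow by one with each of them. This is impossible, as the index lies between $0$ and $L+1$. So the channel is regular with symmetrizability $L$.

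The second example shows that regularity cannot be omitted in (\ref{t4}). Let $\X=\{0,1,*\}$ and $t=(s,e)\in\X\times\mathbb{Z}_2$, with no wiretapper. The output is classical. It consists of the unordered pair $\{x,s\}$ and a bit, which is $e+x \bmod 2$ if $\{x,s\}=\{0,1\}$ and $e$ otherwise. Taking $s=x_1$ and uniform $e$ gives a $1$-symmetrizer. There is no $2$-symmetrizer, because a pair cannot contain three distinct letters. So $L=1$.

Take $N$ messages and two labels, and let $h(t^n)=\sum_ie_i\bmod2$. For every two codewords with the same label, introduce one position in which these two carry $0$ and $1$ and all others carry $*$. Suppose that two distinct codewords give the same output under state sequences $t$ and $t'$. Then $e_i\ne e'_i$ exactly where the two words carry $0$ and $1$. Hence $h(t)\ne h(t')$ exactly when their labels agree, and so the two labels cannot be $h(t)$ and $h(t')$. This is a code of length $N(N-1)$ with zero error.

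On the same channel, a code with $2^{nR}$ independent uniform words has expected error at most $2^{nR}(2/3)^n=2^{-cn}$ at each $t$, where $c>0$ if $R<\log\frac32$. Draw $N=\lfloor n^{1/3}\rfloor$ such codes. The probability that $b$ of them have error above $2^{-cn/2}$ at a common $t$ is at most $|\Theta|^n(N2^{-cn/2})^b$, which tends to zero for a large constant $b$. The transmitter picks one of the $N$ codes at random and names it with the zero error code, in $o(n)$ positions. Thus $C_2\ge\log\frac32$, although $K=2=2L$.

\end{document}
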